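\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{property}[theorem]{Property}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\title{Mixing two algorithms for online bin stretching:\\ below $4/3$ with three bins, but not with four or more}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
No deterministic algorithm for online bin stretching with $m\geq 2$ bins has a stretching factor below $4/3$. By a computer search, Lhomme, Catusse and Brauner showed that for $m=2$ a random choice between two deterministic algorithms does better, against an oblivious adversary.

This paper determines how far that phenomenon extends: a mixture of two deterministic algorithms can beat $4/3$ if and only if $m\leq 3$. For three bins, we construct an algorithm that flips one fair coin and has stretching factor at most $53/40=1.325$. To our knowledge, this is the first proof that randomization helps in bin stretching with more than two bins. Conversely, no mixture of $k$ deterministic algorithms beats $4/3$ when $m\geq 2k$. We also raise the lower bound for arbitrary randomized algorithms on three bins from $19/16$ to $179/150$. None of the proofs uses a computer.
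\end{abstract}

\section{Online bin stretching}

In online bin stretching \cite{AR}, items arrive one at a time, and each must be put at once and irrevocably into one of $m$ bins. The algorithm is promised that the whole sequence can be packed into $m$ bins of size $1$. Its cost is the largest final load of a bin, and its \textit{stretching factor} is the supremum of this cost over all valid sequences. In scheduling terms, this is makespan minimization on identical machines with a known optimum.

Every deterministic algorithm has stretching factor at least $4/3$ when $m\geq 2$ \cite{AR}, and this is tight for $m=2$ \cite{KKST}. For three bins, the best published algorithm has factor $11/8=1.375$ \cite{BSSV}, and a computer search gives the lower bound $56/41\approx 1.3659$ \cite{BS}.

Less is known about randomized algorithms. Gabay, Brauner and Kotov \cite{GBK} proved a lower bound of $7/6$. Lhomme, Catusse and Brauner \cite{LCB} obtained the lower bounds $19/16$ for three bins and $11/9$ for four bins by linear programming. They also studied the class $\mathcal M_2$ of mixtures of two deterministic algorithms. For two bins, their search found an algorithm of this class with factor $5/4$, and showed that none has factor below $29/24$. We know of no earlier randomized algorithm that beats the deterministic ones for any $m\geq 3$.

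This paper asks for which $m$ the class $\mathcal M_2$ can go below $4/3$. The answer is that it can for three bins and for no larger number. Table~\ref{tab:results} compares our bounds with those available in \cite{LCB}.

\begin{table}[htbp]
\centering
\begin{tabular}{llll}
\hline
Bins & Bound & Previous value & This paper\\
\hline
$m=3$ & upper, randomized or $\mathcal M_2$ & $11/8=1.375$ \cite{BSSV} & $53/40=1.325$\\
$m=3$ & lower, randomized & $19/16=1.1875$ \cite{LCB} & $179/150\approx 1.1933$\\
$m=3$ & lower, $\mathcal M_2$ & $19/16$ \cite{LCB} & $5/4$\\
$m=4$ & lower, $\mathcal M_2$ & $11/9$ \cite{LCB} & $4/3$\\
\hline
\end{tabular}
\caption{Bounds on the stretching factor for three and four bins.}
\label{tab:results}
\end{table}

Section~\ref{sec:rand} fixes the model and discusses related work. Section~\ref{sec:lb} gives lower bounds for all randomized algorithms, Section~\ref{sec:alg} describes the three-bin algorithm, and Section~\ref{sec:Mk} gives lower bounds for mixtures. The algorithm is analyzed in Appendix~\ref{app}.

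\section{Randomized algorithms}\label{sec:rand}

\subsection{The model}

The adversary is oblivious: it fixes the sequence without seeing the random choices of the algorithm. The stretching factor of a randomized algorithm is the supremum, over valid sequences, of its expected cost. As in \cite{LCB}, an algorithm belongs to $\mathcal M_k$ if it draws one of $k$ deterministic algorithms at the start, with arbitrary fixed probabilities, and follows it throughout.

We use the usual averaging argument for lower bounds. If every deterministic algorithm has average cost at least $\rho$ under some distribution on finitely many valid sequences, then every randomized algorithm has stretching factor at least $\rho$.

\subsection{Related work}

When the optimum is unknown, randomization is known to help on two machines \cite{BFKV} and on three to five machines \cite{Sei00}. Seiden \cite{Sei03} studied algorithms that maintain a bounded number of schedules in that setting.

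Albers and Hellwig \cite{AH} let an algorithm build several schedules and keep the best one. They showed that going below $4/3$ requires $\lfloor m/3\rfloor+1$ schedules, even when the optimum is known. This already rules out $\mathcal M_2$ for $m\geq 6$. Property~\ref{prop:family} uses their item sizes but varies the length of the first batch of items. This raises the count to $\lfloor m/2\rfloor+1$ and covers $m=4$ and $m=5$.

Our algorithm runs two packings in parallel, as in \cite{LCB}. Its last step uses a volume argument from the ``good situations'' of B\"ohm, Sgall, van Stee and Vesel\'y \cite{BSSV}: once two bins are full enough, everything else fits into the third. What is new is the way in which the two packings are coupled.

\section{Bounds on randomized algorithms and on mixtures}

\subsection{Lower bounds for all randomized algorithms}\label{sec:lb}

\begin{theorem}\label{thm:three}
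For $m=3$, every randomized algorithm has stretching factor at least $179/150$.
\end{theorem}

\begin{proof}
Scale the bins to size $25$ and consider the sequences
\begin{align*}
I_1&=(7,7,7,18,18,18), & I_2&=(7,7,7,25,18,11),\\
I_3&=(7,7,7,2,25,25), & I_4&=(7,7,7,2,25,23,4).
\end{align*}
They are valid because $25=7+18=7+7+11=7+7+7+4=2+23$. Give them the probabilities $39/126$, $31/126$, $28/126$ and $28/126$.

A deterministic algorithm places the items of size $7$ in the same way on all four sequences, and the item of size $2$ in the same way on $I_3$ and $I_4$. The following table bounds from below the amount by which its cost exceeds $25$.
\begin{center}
\begin{tabular}{lcccc}
\hline
Loads after three items & $I_1$ & $I_2$ & $I_3$ & $I_4$\\
\hline
$(7,7,7)$ & 0 & 7 & 7 & 7\\
$(14,7,0)$ & 7 & 0 & 7 & 5\\
$(21,0,0)$, the item $2$ joins the first bin & 11 & 4 & 0 & 2\\
$(21,0,0)$, the item $2$ goes elsewhere & 11 & 4 & 2 & 0\\
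\hline
\end{tabular}
\end{center}
In the first row, an item of size $25$ meets a load of at least $7$. In the second row, on $I_1$, an item of size $18$ meets the load $14$ or another item of size $18$. On $I_3$ and $I_4$, the two largest items share a bin or one of them meets a load of at least $7$. In the last two rows, the positive entries hold because two of four blocks must share a bin. These blocks are $21,18,18,18$ on $I_1$, then $21,25,18,11$ on $I_2$, and $23,25,23,4$ on $I_4$. On $I_3$ they are $21,2,25,25$, with the first two already apart.

Each row has average $609/126=29/6$. The average cost is thus at least $25+29/6=25\cdot 179/150$.
\end{proof}

For general $m$, we use a family of pairwise incompatible sequences.

\begin{property}\label{prop:family}
For every $m\geq 2$ there are $\lfloor m/2\rfloor+1$ valid sequences such that each deterministic algorithm has cost below $4/3$ on at most one of them.
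\end{property}

\begin{proof}
Scale the bins to size $3$. For $0\leq j\leq\lfloor m/2\rfloor$, let $J_j$ consist of $m+j$ items of size $1$, then $m-2j$ items of size $2$, then $j$ items of size $3$. It fits into $j$ bins $\{1,1,1\}$, $m-2j$ bins $\{1,2\}$ and $j$ bins $\{3\}$.

If the cost on $J_j$ is below $4$, every load is exactly $3$. The items of size $1$ then occupy exactly the $m-j$ bins that hold no item of size $3$. Suppose that one algorithm achieves this on $J_i$ and on $J_j$, with $i<j$. The first $m+i$ items of the two sequences are the same, so on $J_j$ the items of size $1$ occupy at least $m-i>m-j$ bins. This is a contradiction.
\end{proof}

The uniform distribution on these sequences gives the following bound.

\begin{theorem}
For every $m\geq 2$, every randomized algorithm has stretching factor at least
$$\frac43-\frac{1}{3(\lfloor m/2\rfloor+1)}.$$
\end{theorem}

For $m=2$ and $m=4$, the formula gives $7/6$ and $11/9$, which are the values computed in \cite{LCB}.

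\subsection{A randomized algorithm for three bins}\label{sec:alg}

\begin{theorem}\label{thm:main}
For $m=3$, there are two deterministic online algorithms whose costs add up to at most $53/20$ on every valid sequence. Choosing between them with a fair coin gives an algorithm of $\mathcal M_2$ with stretching factor at most $53/40<4/3$.
\end{theorem}

From now on the bins are scaled to size $20$. Each item then has size at most $20$, and the total size is at most $60$. We identify an item with its size. We build two packings $P$ and $Q$ online and deterministically, so that their costs satisfy
\begin{equation}\label{eq:goal}
C_P+C_Q\leq 53.
\end{equation}

The packing $P$ piles items up and tries to stay below $25$. The packing $Q$ spreads the first items and tries to stay below $28$. When one of them misses its target, the other has to compensate. The main source of compensation is disjointness: if a bin of $P$ and a bin of $Q$ have no item in common, and items of total size at least $7$ lie in neither, then their loads add up to at most $53$.

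\paragraph{The packing $P$.}
It has two \textit{main} bins, with loads $c\geq d$, and one \textit{spare} bin. Put
$$S=c+d,\qquad R=60-S.$$
An item $z$ is \textit{blocked} if $d+z>25$. To \textit{stack} an item $z$ that is not blocked means to put it into the main bin of load $c$ if $c+z\leq 25$, and into the other main bin otherwise. As long as the main bins receive items only by stacking,
\begin{equation}\label{eq:stack}
c\leq 25,\qquad d>0\iff S>25,\qquad d>0\implies c>12.5.
\end{equation}

\paragraph{Phase 1.}
Each item $w$ is stacked in $P$. Let $t\geq r\geq s$ be the loads of $Q$ when $w$ arrives, with ties broken arbitrarily. In $Q$, use the first rule that applies.
\begin{itemize}
\item[(R1)] If $t+w\leq 23$ and $2(t+w)+r+s>42$, put $w$ into the highest bin.
\item[(R2)] If $t+\max(r,w)<8$, put $w$ into the middle bin.
\item[(R3)] Otherwise, put $w$ into the lowest bin.
\end{itemize}
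The phase ends as soon as the new loads $t'\geq r'\geq s'$ satisfy
$$r'+s'\geq 8\qquad\text{or}\qquad 2t'+r'+s'>42.$$
In particular, (R1) always ends it. Before each item of this phase we have $r+s<8$ and $2t+r+s\leq 42$. Hence $S<25$ and $d=0$, so the item is not blocked.

\paragraph{Naming the bins of $Q$.}
Let $w$ be the last item of Phase 1, and let $(t,r,s)$ and $(t',r',s')$ be the sorted loads of $Q$ before and after it. The bins of $Q$ now receive permanent names $F,G,H$, with loads $f,g,h$.
\begin{itemize}
\item \textbf{Case A:} $r'+s'\geq 8$ and Case B does not hold. Set $(g,f,h)=(t',r',s')$.
\item \textbf{Case B:} $r'+s'\geq 8$, $t+w>23$, $t\geq 8$ and $w\geq 6.5$. Set $(g,f,h)=(t',r',s')$.
\item \textbf{Case C:} $r'+s'<8$. Set $(f,h,g)=(t',r',s')$.
\end{itemize}

\paragraph{Phase 2.}
In Cases A and C, an arriving item $z$ is \textit{long} if $z>R/2$. In Case B, it is long if $z>20-\min(t,w)$. The load $h$ does not count the long items that Step 2 below puts into $H$. Thus $f$ and $h$ stay constant, and $S=c+d=f+g+h$, until Step 1 or Step 4 is reached.

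When $z$ arrives, put $x=R-z$ and perform the first step that applies. Steps 1 and 4 settle the placement of all later items.
\begin{enumerate}
\item \textit{Exceptional move}, if $c<h+7$ and $c+z>25$.
\begin{enumerate}
\item Suppose that $z\leq 23-h$. In $Q$, put $z$ into $H$ and all later items into $G$. In $P$, put $z$ into the main bin of load $d$ and all later items into the spare bin.
\item Suppose that $z>23-h$. In $Q$, put $z$ into $G$ and all later items into $H$. In $P$, put $z$ into the spare bin. Put the next items into the main bin of load $c$ while its load stays at most $25$. The first item that does not fit goes into the other main bin, and all items after it go into the spare bin.
\end{enumerate}
\item If $z$ is long, put it into the spare bin of $P$ and into $H$.
\item If $z$ is not blocked and $x>\min(25,28-h)$, stack it in $P$ and put it into $G$.
\item \textit{Closing move.} In $Q$, put $z$ into $F$ in Cases A and B, and into $G$ in Case C. Put all later items into $H$. In $P$, put $z$ into the main bin of load $d$ if $d+z\leq\max(25,R)$, and into the spare bin otherwise. Put all later items into the spare bin.
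\end{enumerate}

\begin{example}
After the items $5,5,5$, Phase 1 ends in Case A, with loads $(15,0,0)$ in $P$ and $(5,5,5)$ in $Q$. If the sequence continues with $15,15,15$, the second of these items is blocked and causes the closing move. The costs are $C_P=30$ and $C_Q=20$. If the sequence continues with $20,20$, the second of these items is long. The costs are $C_P=20$ and $C_Q=25$.
\end{example}

Inequality \eqref{eq:goal} is proved in Appendix~\ref{app}.

\subsection{Lower bounds for the classes $\mathcal M_k$}\label{sec:Mk}

\begin{theorem}\label{thm:Mk}
If $m\geq 2k$, every algorithm of $\mathcal M_k$ has stretching factor at least $4/3$. If $m=3$, every algorithm of $\mathcal M_2$ has stretching factor at least $5/4$.
\end{theorem}

\begin{proof}
If $m\geq 2k$, Property~\ref{prop:family} provides at least $k+1$ sequences. On one of them, all $k$ deterministic algorithms of the mixture have cost at least $4/3$.

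For $m=3$, scale the bins to size $4$ and send $1,1,1$, followed by $(4,4)$, by $(4,3,2)$ or by $(3,3,3)$. All three sequences are valid. A cost below $5$ requires the loads after three items to be $(3,0,0)$, $(2,1,0)$ and $(1,1,1)$ respectively. Any two deterministic algorithms miss one of these three states, and both have cost at least $5$ on the corresponding sequence.
\end{proof}

Theorems~\ref{thm:main} and~\ref{thm:Mk}, together with the two-bin algorithm of factor $5/4$ from \cite{LCB}, give the exact range of that result.

\begin{corollary}
Let $m\geq 2$. The class $\mathcal M_2$ contains an algorithm with stretching factor below $4/3$ if and only if $m\leq 3$.
\end{corollary}

\section{Conclusion and perspectives}

With three bins, one fair coin is enough to beat every deterministic algorithm, although the deterministic optimum is not known. The best randomized factor lies in $[179/150,\,53/40]$, and the best factor of $\mathcal M_2$ lies in $[5/4,\,53/40]$. With four or more bins, no search within $\mathcal M_2$ can go below $4/3$, whatever the discretization and the probabilities.

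This does not mean that one coin is useless with four bins, since deterministic algorithms need at least $19/14$ there \cite{BSSV,GBK}. Is the best factor of $\mathcal M_2$ on four bins exactly $4/3$? Can a mixture of three algorithms go below it?

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app}

\textbf{Notations for the proof:} We keep those of Section~\ref{sec:alg}, and we fix an \textit{offline packing} of the whole sequence into three bins of size $20$. When an item $z$ of Phase 2 is discussed, the quantities $c,d,g,S,R$ refer to the moment just before it is placed. The long items placed earlier and all the items after $z$ then have total size at most $x=R-z$.

\medskip
\noindent\textbf{Proof idea:} Part 1 shows that the high bins of $Q$ contain large single items during Phase 1. Such items restrict the rest of the sequence, through the offline packing. Part 2 describes the state at the start of Phase 2, and Part 3 bounds the loads before the final move. Parts 4 and 5 treat the two kinds of final move, by comparing $C_P$ with each bin of $Q$ in turn.

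\subsection*{1. The bins of $Q$ during Phase 1}

\begin{property}\label{prop:one}
Suppose that all items so far have been placed by (R2) or (R3), and that the loads $t\geq r\geq s$ of $Q$ satisfy $r+s<8$.
\begin{itemize}
\item[(a)] If $t+r<8$, then $s=0$.
\item[(b)] If $t\geq 8$, the highest bin contains exactly one item.
\item[(c)] If $r>5.5$, the two highest bins contain items of sizes at least $t-s$ and $r-s$ respectively.
\end{itemize}
\end{property}

\begin{proof}
(a) After any use of (R3), the two highest loads add up to at least $8$, and this sum never decreases. So only (R2) has been used, and this rule leaves one bin empty.

(b) Rule (R2) produces a load below $8$, so the last item of the highest bin was placed by (R3). At that time, the other two bins were the highest ones, and their total load was at most the present value of $r+s$, which is below $8$. By (a), the item went into an empty bin.

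(c) Let $B$ be one of the two highest bins, let $y$ be its last item, and let $b$ be its load just before $y$. We show that $b\leq s$. The lowest load never decreases, so this is clear if $y$ was placed by (R3).

Suppose that $y$ was placed by (R2). Let $B'$ be the highest bin at that time, with load $b'\geq b$. From $b'+b<8$, $b'+y<8$ and $b+y>5.5$ we get $b'<5.25$. If $B'$ is now the lowest bin, then $b\leq b'\leq s$. Otherwise its load now exceeds $5.5$, so its last item came after $y$. If that item had been placed by (R2), the same computation would show that all loads were below $5.25$ when it arrived, whereas $B$ was already above $5.5$. So it was placed by (R3), when $B'$ was the lowest bin, and again $b\leq b'\leq s$.
\end{proof}

If the sequence ends before Phase 1 does, its total size is below $25$ and \eqref{eq:goal} holds. We therefore assume that Phase 1 ends. From now on, $w$ is its last item and $(t,r,s)$ are the loads of $Q$ just before $w$. Note that $r<8$, $s<4$ and $t\leq 21$. All items before $w$ lie in one main bin of $P$, so at the start of Phase 2
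\begin{equation}\label{eq:c}
c\geq\max(t+r+s,\;w).
\end{equation}

\subsection*{2. The state at the start of Phase 2}

\begin{property}\label{prop:two}
At the start of Phase 2 we have $f+h\geq 8$, $4\leq f\leq 23$, $h<8$ and $g<24$. Moreover:
\begin{itemize}
\item In Case A, $f\leq 10.5$ and $c\geq f+7$.
\item In Case B, the long items have total size at most $20$. Every item $z$ of Phase 2 that is not long satisfies $z\leq 13.5$ and $f+z<24$.
\item In Case C, $f>17$, $f+h>21$, $f+h/2>19$, $g<4$ and $21<S<31$.
\end{itemize}
Finally, $c\geq h+7$ unless we are in Case C and $w$ was placed by (R1).
\end{property}

\begin{proof}
Consider Cases A and B first. Rule (R1) does not change the two lowest loads. After (R2), one bin is empty and the others are below $8$. Since $r'+s'\geq 8$, the item $w$ was placed by (R3), and the new loads are $t$, $r$ and $s+w$. Hence
$$h\leq r<8,\qquad f=\max\bigl(r,\min(t,s+w)\bigr)\leq t,\qquad g=\max(t,s+w)<24.$$
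Also, $f+h\geq 8$ and $f\geq h$ give $f\geq 4$.

\textit{Case A.} Neither (R1) nor Case B applies, so one of the following holds.
\begin{itemize}
\item $2(t+w)+r+s\leq 42$. Then $S=t+w+r+s<25$, so $c=S=f+(g+h)\geq f+8$. Also $t+w+s\leq 21$, so $\min(t,s+w)\leq 10.5$ and $f\leq 10.5$.
\item $t+w>23$ and $t<8$. Then $f<8$ and $c\geq w>15$.
\item $t+w>23$ and $w<6.5$. Then $f\leq\max(r,s+w)<10.5$, and \eqref{eq:c} gives $c-f\geq t-w>10$.
\end{itemize}
In each subcase, $c\geq f+7\geq h+7$.

\textit{Case B.} By \eqref{eq:c}, $c\geq t+r\geq h+8$. By Property~\ref{prop:one}(b), $t$ is a single item. Since $t+w>20$, the items $t$ and $w$ lie in different bins of the offline packing. A long item fits with neither of them, so all long items lie in the third bin. An item $z$ that is not long satisfies $z\leq 20-\min(t,w)\leq 13.5$. Since $f\leq t$ and $f\leq\max(r,s+w)<w+4$, it also satisfies $f+z<24$.

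\textit{Case C.} Here $2f+h+g>42$, $h+g<8$ and $g\leq h$. These give $g<4$, $f>17$, $f+h>21$ and $f+h/2>19$. If $w$ was placed by (R1), then $f\leq 23$. Otherwise $F$ holds a single item by Property~\ref{prop:one}(b), so $f\leq 20$ and $c\geq f>h+7$. In both situations $21<S<31$.
\end{proof}

Steps 2 and 3 do not decrease $c$, so these lower bounds on $c$ remain valid during Phase 2.

\subsection*{3. The loads before the final move}

The items placed by Step 2 have total size at most $20$. In Case B, this is part of Property~\ref{prop:two}. In Cases A and C, there is at most one such item. Indeed, $R$ never increases, so a long item $y$ stays larger than $R/2$, and every later item satisfies $z\leq R-y<R/2$.

After Step 3, the load of $G$ is
$$60-f-h-x<\max(35-f-h,\;32-f)\leq 28.$$
Hence, while only Steps 2 and 3 are used, all loads of $P$ are at most $25$ and all loads of $Q$ are at most $28$. If the sequence ends in this situation, \eqref{eq:goal} holds.

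\subsection*{4. The closing move}

Let $z$ cause the closing move. It is not long, so in Cases A and C we have $z\leq R/2\leq x$. Call the bin of $Q$ that gets $z$ the \textit{receiving} bin, and call the other one of $F$ and $G$ the \textit{idle} bin. The idle bin ends with load at most $28$, and $H$ ends with load at most $h+x$.

In Case C we have $R>\min(25,28-h)$. This holds at the start of Phase 2, where $R>29$, and Step 3 preserves it. Therefore, in Case C,
\begin{equation}\label{eq:C}
g+z\leq 60-f-h-\frac R2<\max\Bigl(47.5-f-h,\;46-f-\frac h2\Bigr)<27.
\end{equation}

\paragraph{The item $z$ is not blocked.}
Step 3 did not apply, so $x\leq 25$ and $h+x\leq 28$. Thus $C_P\leq\max(c,d+z,x)\leq 25$, and we are done unless the receiving bin exceeds $28$. By Property~\ref{prop:two} and \eqref{eq:C}, this can happen only in Case A.

In that situation $C_Q=f+z>28$, so $x\geq z>17.5$. Then $S=60-x-z<25$, so $d=0$, $c=S$ and $C_P\leq\max(S,x)$. Inequality \eqref{eq:goal} follows from
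$$f+z+S=60+f-x<53,\qquad f+z+x=60+f-c\leq 53.$$

\paragraph{The item $z$ is blocked.}
Then $d>0$, so $c>12.5$ and $x=60-c-(d+z)<25$. If $d+z\leq R$, the cost of $P$ is $d+z$. Otherwise it is at most $\max(c,R)$. Hence
\begin{equation}\label{eq:P}
C_P\leq\max\bigl(25,\min(d+z,R)\bigr)\leq d+z.
\end{equation}
Since $c+z>25$ and Step 1 did not apply, we also have $c\geq h+7$. We now add $C_P$ to the final load of each bin of $Q$.

\textit{The bin $H$.} We have $(h+x)+(d+z)=60+h-c\leq 53$.

\textit{The idle bin.} In Cases A and B, $g+25\leq 53$ and $g+R=60-f-h\leq 52$. In Case C,
$$f+(d+z)\leq 23+\frac S2+\frac R2=53.$$

\textit{The receiving bin, Case A.} As $z\leq x$,
$$(f+z)+(d+z)\leq f+x+d+z=60+f-c\leq 53.$$

\textit{The receiving bin, Case B.} As $2d+R\leq 60$ and $z\leq 13.5$,
$$\min(d+z,R)\leq\frac{2(d+z)+R}{3}\leq\frac{60+2z}{3}\leq 29.$$
So $C_P\leq 29$, while $f+z<24$.

\textit{The receiving bin, Case C.} Suppose first that $R\leq 28$. By \eqref{eq:C}, $(g+z)+25<53$. Moreover,
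$$(g+z)+R\leq 60-f-h+\frac R2<39+14=53.$$
By \eqref{eq:P}, these two inequalities suffice.

Now suppose that $R>28$, so that $S<32$ and $g=S-f-h<11$. We claim that $c\geq g+7$. This is clear if $c\geq 18$. If $c<18$, then at the start of Phase 2 we had $c<18<S$, hence $d>0$. By \eqref{eq:stack}, we then had $S>25$ and $c>12.5>g+7$. Every item stacked since that time is smaller than $32-25=7$, so it went into the fuller main bin. It also went into $G$. The difference $c-g$ has therefore not changed, which proves the claim. Finally,
$$(g+z)+(d+z)\leq g+x+d+z=60+g-c\leq 53.$$

\subsection*{5. The exceptional move}

Let $z$ cause the exceptional move, so that $c<h+7$ and $c+z>25$. By Property~\ref{prop:two}, we are in Case C and $w$ was placed by (R1). Thus $h=r$, and $g$ was equal to $s$ at the start of Phase 2.

At all times of Phase 2 so far, we had $c<h+7<15$ and $S>21$. It follows that $d>0$, $c>12.5$ and $25<S<30$ at all these times. An earlier item $y$ of Phase 2 did not cause the exceptional move, so it satisfied $c+y\leq 25$ on arrival. Then $y<12.5<R/2$, so $y$ was not long. It was therefore placed by Step 3, into the fuller main bin and into $G$. In particular, the spare bin is empty, $H$ holds no long item, and $c-g$ has not changed. With \eqref{eq:c}, this gives $c-g\geq t+r\geq 2h$. Together with $12.5<c<h+7$ and $S>25$, we obtain
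\begin{equation}\label{eq:E}
c\geq 2h+g,\qquad 5.5<h<7,\qquad s\leq g<1.5,\qquad 11<d\leq c<14.
\end{equation}

Put $Z=20-h+g$. We claim that at most one item of Phase 2 is larger than $Z$. By Property~\ref{prop:one}(c), two items $u\geq t-s$ and $v\geq r-s$ arrived before $w$. Since $t+r+s+w>25$ and $t+r+s\leq c<14$, we have $w>11$ and
$$u+v+w\geq(t+r+s+w)-3s>20.$$
So $u$, $v$ and $w$ occupy at least two bins of the offline packing. Each of them is at least $h-g$, so an item larger than $Z$ shares a bin with none of them. As $Z>10$, two such items cannot share the remaining bin. This proves the claim.

\paragraph{Move (a): $z\leq 23-h$.}
We have $x=60-(c+z)-d<24$ and $d+z<(h+7)+(23-h)=30$. So
$$C_P\leq\max(25,d+z)<30.$$
The bins $F$ and $H$ end with loads at most $23$. The bin $G$ ends with load at most $g+x<26$, and
$$(g+x)+(d+z)=60+g-c<53.$$
Hence \eqref{eq:goal} holds.

\paragraph{Move (b): $z>23-h$.}
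Then $z>Z$, so all later items are at most $Z$. The spare bin of $P$ receives further items only after its main bins hold more than $25+d>36$ in total. Its final load is therefore below $24$. Since $d+Z<27+g$, we get
$$C_P\leq\max(25,d+Z)<30.$$
The bins $F$ and $G$ end with loads $f\leq 23$ and $g+z<22$. The bin $H$ ends with load at most $h+x$, where
$$h+x<h+35-z<12+2h<26.$$
Finally, by \eqref{eq:E},
$$(h+x)+(d+Z)=80+g-c-z<57+h+g-c\leq 57-h<53.$$
Hence \eqref{eq:goal} holds in this last case too. This completes the proof of Theorem~\ref{thm:main}. \qed

\end{document}
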